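# Exact Power Tracking and Internal Stability of TCL Populations under Deadband Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the true aggregate power of an infinite population of noisy thermostatically controlled loads (TCLs) with first-order thermal dynamics and deadband thermostats. The load parameters may have any compactly supported distribution, and the initial state is assumed nondegenerate. It is shown that every continuous, piecewise monotone reference that starts at the current power and stays strictly between zero and full power is tracked exactly, for all time, by a unique continuous broadcast set-point. The stability of this inverse depends on heterogeneity. A homogeneous population is minimum phase at every equilibrium, for all parameter values, and its set-point recovers exponentially from small smooth pulses in the reference. Two classes of cycling loads whose thermal capacitances differ by a factor slightly above two are non-minimum phase, if the duty ratio is not one half and the noise is weak. Finally, if the two thresholds of a homogeneous population are moved separately to impose positive continuous switching rates, the internal dynamics contract globally at the thermal rate $1/(RC)$.

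## 1 Introduction

Large populations of thermostatically controlled loads (TCLs) can provide load following and regulation to a power grid. The least intrusive way to operate them is to broadcast a common set-point and leave all switching to the thermostats [3,4,5]. The standard aggregate model is the pair of Fokker–Planck equations of Malhamé and Chong [2]. The same equations are often used for heterogeneous populations, with a fitted diffusion coefficient representing the spread of the parameters [1,6].

The aim of this paper is to answer two questions about this model: which power profiles can a set-point produce exactly, and are the internal dynamics then stable?

Zheng, Laparra, Zhu and Li [1] designed a set-point control directly on the partial differential equations (PDEs), by input-output linearization, for loads under model predictive control. The derivative of the true power does not contain the control, so they regulate a temperature-weighted power. They treat switching as a given disturbance, and obtain conditional uniqueness and $L^1$-boundedness of the state. They leave deadband operation for future work. Thermostats are considered in [7], again with a weighted output and given switching fluxes, and the case of separately moving thresholds is left open there. Absorbing thresholds are used in [8], where the output is modified by two out-of-band terms.

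Exact tracking is known when loads may be switched inside the deadband [9,10], and necessary conditions for that actuation are given in [11]. To our knowledge, it has not been established for the true power under set-point control of the Malhamé–Chong model, even for identical loads.

The contributions are as follows.

- **Exact tracking** (Theorem 1). For compactly supported heterogeneity and a nondegenerate initial state, every compatible continuous, piecewise monotone reference with values in $(0,1)$ is produced by exactly one continuous set-point.
- **Homogeneous populations are minimum phase** (Theorem 2). This holds at every equilibrium and for all parameters. It yields an exponential estimate for the nonlinear inverse under small smooth perturbations of a constant reference.
- **Heterogeneity can destroy this property** (Theorem 3). For weak noise, two thermal capacitances suffice. No homogeneous model, whatever its diffusion coefficient, reproduces the resulting unstable zeros.
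- **Two thresholds give global stability** (Theorem 4). In a homogeneous population, positive continuous switching rates can be imposed, and the state then contracts in every Wasserstein distance.

Prescribing a single boundary flux is the inverse first-passage problem [12,13,14]. Here only a difference of fluxes, averaged over the parameters, is prescribed, and absorbed loads re-enter. For identical loads, zero drift and constant power, the problem is equivalent to the price formation model of Lasry and Lions [15]. The transformation that solves that model [16] needs translation-invariant dynamics and does not apply here.

Our uniqueness proof starts from a sign argument in the spirit of Loynes [17] and Hilpert [18]. The alternation of diffusion and cutting follows [12,19]. The special functions in the transfer function are familiar from integrate-and-fire neurons [20], for which global relaxation under a different, inhibitory feedback was recently proved [21].

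Section 2 presents the model and Section 3 the control law. Well-posedness and stability are treated in Sections 4 and 5. Section 6 concludes, and the longer proofs are in the appendix.

**Notations.** The letters $c$ and $K$ denote positive constants that may change from line to line. The Laplace transform of $f$ is $\hat f$. A function is *piecewise monotone* if every bounded interval splits into finitely many intervals on which it is nondecreasing or nonincreasing.

## 2 Modeling of TCL Populations

### 2.1 Dynamics of individual TCLs

The temperature $X_t$ of a cooling load in mode $m_t\in\{0,1\}$ (OFF, ON) satisfies
$$dX_t=\alpha_{m_t}(X_t,t)\,dt+\sqrt{2\beta}\,dW_t,\qquad \alpha_m(x,t)=a(x_e(t)-x)-pm. \tag{1}$$
Here $a=1/(RC)$ and $p=P/C$, where $R$, $C$ and $P$ are the thermal resistance, capacitance and power. The process $W$ is a Brownian motion, and the ambient temperature $x_e$ is bounded and Lipschitz.

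The mode is right-continuous. The load turns ON when $X$ reaches $\overline x$ and OFF when it reaches $\underline x$, where
$$\overline x(t)=\overline r(t)+\overline b,\qquad \underline x(t)=\underline r(t)+\underline b,\qquad \Delta:=\overline b-\underline b>0 .$$
The offsets $\underline b,\overline b$ belong to the load, and the signals $\underline r,\overline r$ are broadcast. *Set-point control* means $\underline r=\overline r=r$. Distinct signals are needed only for Section 5.5.

The parameter $\theta=(a,p,\beta,\underline b,\overline b)$ lies in a compact set $\Theta$ on which $a,p,\beta,\Delta>0$. Signals are *admissible* if they are continuous, start at a given value $r_0$, and keep $\underline x<\overline x$ on $\Theta$.

### 2.2 Aggregate model

We draw $(\theta,X_0,m_0)$ from the population, independently of $W$, weighting each load by its rated electrical power. The normalized aggregate power is then
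$$y(t)=\mathbb P(m_t=1)=y(0)+N^+(t)-N^-(t), \tag{2}$$
where $N^+(t)$ and $N^-(t)$ are the expected numbers of switches to ON and to OFF in $(0,t]$. The population is *homogeneous* if $\Theta$ is a single point.

For each $\theta$, the ON and OFF densities $w,v$ and the switching rates $J^\pm$ solve, in distributions,
$$\begin{aligned}
w_t&=(\beta w_x-\alpha_1w)_x+J^+\delta_{\overline x}-J^-\delta_{\underline x},& w&=0\ \text{ for }x<\underline x,\\
v_t&=(\beta v_x-\alpha_0v)_x-J^+\delta_{\overline x}+J^-\delta_{\underline x},& v&=0\ \text{ for }x>\overline x .
\end{aligned}$$
This is the model of [2] with moving thresholds. By its solution we always mean the law of (1).

Put $Z=X-\overline b$ for an OFF load and $Z=X-\underline b$ for an ON load. Under set-point control, OFF loads have $Z<r$ and ON loads have $Z>r$. At a switch, $Z$ jumps by $+\Delta$ or $-\Delta$. We assume throughout:

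**(A)** Initially $Z_0<r_0$ for OFF loads and $Z_0>r_0$ for ON loads. For every $\eta>0$, the law of $Z_0$ gives positive mass to both $(r_0-\eta,r_0)$ and $(r_0,r_0+\eta)$.

By Lemma 1 below, (A) holds for any population that has already run for some time under a continuous set-point.

### 2.3 Basic properties

**Lemma 1.** *Let $m$ be any progressively measurable mode process, and let $Y$ solve (1) with $m\equiv0$. Then $|X-Y|\le p/a$, so the laws of $X_t$ are tight, uniformly in $t\ge0$ and $m$. For every Borel set $S$ of parameters and paths on $[0,T]$,*
$$c\,\mathbb P((\theta,Y)\in S)^{3/2}\le \mathbb P((\theta,X)\in S)\le K\,\mathbb P((\theta,Y)\in S)^{1/2}, \tag{3}$$
*with $c,K$ independent of $m$.*

*Proof.* The first claim follows by subtracting the two equations. By Girsanov's theorem, $(\theta,X)$ has the law of $(\theta,Y)$ under an equivalent measure. Since $pm/\sqrt{2\beta}$ is bounded, the density and its inverse have bounded moments of all orders. Hölder's inequality gives (3). ∎

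In particular, at positive times $X$ follows any given *tube*, meaning a uniform neighborhood of a continuous path, with a probability bounded below independently of the switching rule.

A *sampled* thermostat tests its thresholds only at times $0<t_1<t_2<\cdots$. At these times an OFF load with $X\ge\overline x$ turns ON, and an ON load with $X\le\underline x$ turns OFF.

**Lemma 2.** *Consider thermostats whose signals converge locally uniformly to admissible ones. They may be sampled, with a step tending to zero. Drive them by the same $(\theta,X_0,m_0,W)$.*

1. *Their numbers of switches in $[0,T]$ are eventually bounded by one random variable, which has a geometric tail and does not depend on the initial state.*
2. *For each $t$, the state $(X_t,m_t)$ converges almost surely to that of the limiting thermostat, and $N^\pm(t)$ converge.*

*Proof.* Split $[0,T]$ into short intervals, on each of which all the deadbands contain a fixed temperature interval of length $g>0$. Between two switches $X$ crosses this interval. The drift is bounded there, so each crossing requires an increment of $\sqrt{2\beta}W$ of size at least $g/2$. The number of such increments over disjoint time intervals has a geometric tail. This proves 1.

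Continue the limiting path from one switch without further switching, and call it $\tilde X$. For rationals $q<q'$ after that switch, $\max_{[q,q']}(\tilde X-\overline x)$ has no atom. Indeed, given the noise after $q$, it is a strictly increasing function of $\tilde X_q$, which has a density. Hence $\tilde X$ crosses $\overline x$ strictly as soon as it first touches it, and likewise for $\underline x$.

The switching times therefore converge almost surely, by induction. By (3), a fixed time is almost surely not a switching time. Dominated convergence gives 2. ∎

## 3 Control Design

Let $y_d:[0,\infty)\to(0,1)$ be continuous and piecewise monotone, with $y_d(0)=y(0)$. Since $\dot y=J^+-J^-$ does not contain the set-point, we invert the system over one sampling step instead of differentiating the output.

Take sampling times with step at most $h$, including the endpoints of the intervals of monotonicity of $y_d$, and put $t_0=0$. Just before $t_n$, the variable $Z$ has a positive density on $\mathbb R$ in each mode. A set-point $r_n$ switches the masses
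$$Q_n^+=\mathbb P(m=0,\ Z\ge r_n),\qquad Q_n^-=\mathbb P(m=1,\ Z\le r_n).$$
The resulting power decreases continuously and strictly from $1$ to $0$ as $r_n$ increases. The feedback law is the unique solution $r_n$ of
$$Q_n^+-Q_n^-=y_d(t_n)-y(t_{n-1}). \tag{4}$$

After the switch, OFF loads have $Z<r_n$ and ON loads have $Z>r_n$. Thus $\mathbb P(Z_{t_n}>r_n)=y_d(t_n)$, and Lemma 1 gives
$$|r_n|\le K_0(\varepsilon)\quad\text{whenever }\ \varepsilon\le y_d(t_n)\le1-\varepsilon, \tag{5}$$
with $K_0$ independent of $n$ and $h$.

## 4 Well-posedness of the Closed-loop System

**Theorem 1.** *Assume (A). Let $y_d:[0,\infty)\to(0,1)$ be continuous and piecewise monotone, with $y_d(0)=y(0)$. There is exactly one continuous set-point $r$ with $r(0)=r_0$ such that*
$$y(t)=y_d(t)\quad\text{for all }t\ge0 .$$
*The sampled feedback (4) converges to $r$ locally uniformly as $h\to0$. If $\varepsilon\le y_d\le1-\varepsilon$, then $\sup_{t\ge0}|r(t)|\le K_0(\varepsilon)$.*

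There are two obstacles. First, the output does not determine the switching rate of any single class of loads, and the thresholds are merely continuous. Second, a rapidly oscillating set-point acts as a narrower deadband, so a weak limit of approximate controls need not be a set-point. The next two lemmas deal with these points. They are proved in Appendices A.1 and A.2.

**Lemma 3.** *Apply two admissible pairs of signals, unprimed and primed, to the same initial population. Put $\chi^+=\operatorname{sgn}(\overline r'-\overline r)$ and $\chi^-=\operatorname{sgn}(\underline r-\underline r')$. If*
$$\int_0^t\chi^+\,d(N^+-N'^+)+\int_0^t\chi^-\,d(N^--N'^-)=0\quad\text{for all }t, \tag{6}$$
*then the two pairs coincide.*

**Lemma 4.** *Every sequence $h\to0$ has a subsequence along which the controls (4) converge locally uniformly to a continuous function.*

*Proof of Theorem 1.* By Lemma 2, any limit given by Lemma 4 tracks $y_d$. For two set-points, $\chi^-=-\chi^+$, so by (2) the left side of (6) equals $\int_0^t\chi^+d(y-y')$. It vanishes when the outputs agree, and Lemma 3 gives uniqueness. Hence the whole family converges. The bound follows from (5). ∎

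**Remark 1.** Uniqueness does not use monotonicity. The map $r\mapsto y$ is injective on all continuous set-points that start at $r_0$.

## 5 Stability Analysis

### 5.1 A comfort bound

In a homogeneous population, any control that produces $y_d$ gives the same mean temperature $\xi$, the solution of $\dot\xi=a(x_e-\xi)-py_d$. Set-point control keeps the loads close to this mean, however fast $y_d$ varies.

**Proposition 1.** *In Theorem 1, let the population be homogeneous with $\mathbb EX_0^2<\infty$. The standard deviation $\varsigma(t)$ of $X_t$ satisfies*
$$\varsigma(t)\le e^{-at}\varsigma(0)+\frac{\Delta}{\sqrt2}+\sqrt{\frac\beta a},\qquad \operatorname{dist}\big(\xi,[\underline x,\overline x]\big)\le\frac{\varsigma}{\sqrt{\min(y_d,1-y_d)}} .$$

*Proof.* Take two independent loads and put $U=X-X'$. If $|U|>\Delta$, then $(m-m')U\ge0$. By Itô's formula, $F=\mathbb E(|U|-\Delta)_+^2$ satisfies $\dot F\le-2aF+4\beta$. Since $\sqrt2\,\varsigma\le\Delta+\sqrt F$ and $F(0)\le2\varsigma(0)^2$, the first bound follows. The second is Chebyshev's inequality, because $\mathbb P(X>\underline x)\ge y_d$ and $\mathbb P(X<\overline x)\ge1-y_d$. ∎

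### 5.2 The transfer function

In Sections 5.2–5.4, $x_e$ is constant and there are finitely many classes of loads, with power shares $w_k$. For $t\le0$ the population is in its stationary state under a constant set-point $r_*$, with power $y_*$.

For $\operatorname{Re}s>0$ define
$$\psi_s(z)=\int_0^\infty k^{s-1}e^{kz-k^2/2}\,dk .$$
Then
$$\psi_s'=\psi_{s+1},\qquad \psi_s''-z\psi_s'=s\psi_s . \tag{7}$$
These relations extend $s\psi_s$ holomorphically to $\operatorname{Re}s>-1$, with value $1$ at $s=0$. By Watson's lemma,
$$\psi_s(z)=\Gamma(s)|z|^{-s}\big(1+O(z^{-2})\big),\qquad z\to-\infty, \tag{8}$$
locally uniformly in $\operatorname{Re}s>0$. Integrating (7) against $\overline{\psi_s}\,e^{-z^2/2}$ gives
$$e^{-z^2/2}\,\psi_s'\overline{\psi_s}=\int_{-\infty}^z\big(|\psi_s'|^2+s|\psi_s|^2\big)e^{-u^2/2}\,du . \tag{9}$$
Thus $|\psi_s|$ is positive and strictly increasing in $z$ for $\operatorname{Re}s\ge0$, $s\ne0$.

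For one class, put
$$\kappa=\sqrt{a/\beta},\qquad L=\kappa\Delta,\qquad z_0=\kappa(\overline x-x_e),\qquad z_1=\kappa(x_e-p/a-\underline x),$$
with the thresholds taken at $r_*$. For $i=0,1$, put
$$A_i=\psi_s(z_i),\qquad B_i=\psi_s(z_i-L),\qquad M_i(s)=A_i-B_i=\int_{z_i-L}^{z_i}\psi_{s+1}\,dz .$$
Define $J_*=1/(M_0(0)+M_1(0))$ and
$$g(s)=-J_*\,\frac{M_0(s+1)M_1(s)+M_1(s+1)M_0(s)}{s\,(A_0A_1-B_0B_1)} . \tag{10}$$
The denominator equals $sA_0M_1+sB_1M_0$, so it is holomorphic in $\operatorname{Re}s>-1$. It equals $1/J_*$ at $s=0$, and it has no other zero in $\operatorname{Re}s\ge0$ because $|B_i|<|A_i|$.

**Proposition 2.** *Let $r=r_*+\varepsilon\rho_\varepsilon$, where the $\rho_\varepsilon$ are continuous, vanish at $0$, are uniformly bounded, and converge locally uniformly to $\rho$ as $\varepsilon\to0$. For $\operatorname{Re}s>0$,*
$$\varepsilon^{-1}\,\widehat{(y-y_*)}(s)\to G(s)\hat\rho(s),\qquad G(s):=\sum_kw_k\,\kappa_k\,g_k(s/a_k).$$

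*Proof.* It suffices to treat one class and rescale so that $a=\beta=1$. The variables $X-x_e$ in mode OFF and $x_e-p-X$ in mode ON both have generator $\partial_z^2-z\partial_z$. At equilibrium, the time spent in mode $i$ has Laplace transform $B_i/A_i$ and mean $M_i(0)$. So $J_*$ is the stationary switching rate.

Apply Itô's formula to the bounded process $e^{-st}\psi_s(X_t-x_e)\mathbf 1_{\{m_t=0\}}$. It shows that
$$\int_0^\infty e^{-st}\big[\psi_s(z_0+\varepsilon\rho_\varepsilon)\,dN^+-\psi_s(z_0-L+\varepsilon\rho_\varepsilon)\,dN^-\big]$$
depends only on the initial law, and hence not on $\varepsilon$. By Lemma 2 and its proof, $dN^\pm\to J_*dt$ weakly, with uniformly bounded mass on unit intervals.

Put $j^\pm=\varepsilon^{-1}\int_0^\infty e^{-st}(dN^\pm-J_*dt)$. Expanding in $\varepsilon$, and doing the same in mode ON, gives
$$A_0j^+-B_0j^-\to-J_*M_0(s+1)\hat\rho,\qquad A_1j^--B_1j^+\to J_*M_1(s+1)\hat\rho .$$
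Solving for $j^+-j^-=\varepsilon^{-1}s\,\widehat{(y-y_*)}$ gives (10). ∎

### 5.3 Homogeneous populations

**Theorem 2.** *Consider a homogeneous population at equilibrium, with arbitrary parameters and arbitrary $r_*$.*

1. *$G$ has neither zeros nor poles in $\operatorname{Re}s\ge0$.*
2. *There are $\gamma,\varepsilon_0,K>0$ with the following property. If $y_d=y_*$ for $t\le0$ and $\varepsilon:=\|e^{\gamma t}(y_d-y_*)\|_{H^3(\mathbb R)}\le\varepsilon_0$, then $y_d$ is tracked by a unique continuous set-point. This set-point is $C^1$, and*
$$|r(t)-r_*|+|\dot r(t)|\le K\varepsilon e^{-\gamma t}. \tag{11}$$

The key step is an inequality for the phase of each term in (10).

**Lemma 5.** *If $\operatorname{Re}s\ge0$ and $\operatorname{Im}s>0$, then $\operatorname{Im}\big[M_i(s+1)\overline{M_i(s)}\big]>0$.*

*Proof.* Write $s=\sigma+\mathrm i\omega$, $\phi=\psi_{s+1}$, and $\lambda=\phi'/\phi=\mu+\mathrm i\nu$. Formula (9) at $s+1$ gives $\mu>0$ and $\nu>0$. Since $\lambda-z=s\psi_s/\psi_s'$, formula (9) at $s$ gives $\mu>z$.

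**Step 1: $|\nu'|<\mu\nu$.** We use the following fact. If $k>0$, $q(-\infty)=0$ and $q'+kq\ge0$, then $q\ge0$, and strict inequality gives $q>0$. Indeed, $q\exp\int_0^zk$ is nondecreasing and vanishes at $-\infty$.

By (7), $\lambda'=s+1+z\lambda-\lambda^2$. Its real and imaginary parts give
$$\mu'=\sigma+1+\nu^2-\mu(\mu-z),\qquad \ell:=\nu'/\nu=\omega/\nu+z-2\mu . \tag{12}$$
By (8), $\lambda=(s+1)/|z|+O(|z|^{-3})$ at $-\infty$. Hence $\mu$, $\lambda'$ and $\ell$ tend to zero there.

The function $\zeta=\lambda'-\frac12$ satisfies $\zeta'=-(2\lambda-z)\zeta+z/2$. Put $k=2\mu-z$, so that $k>|z|$, and put $q=\frac14-|\zeta|^2$. Then
$$q'=2k|\zeta|^2-z\operatorname{Re}\zeta\ge2k|\zeta|^2-k\big(|\zeta|^2+\tfrac14\big)=-kq .$$
Therefore $|\zeta|\le\frac12$, and so $0\le\mu'\le1$. Next, (12) gives
$$(\mu+\ell)'+\frac\omega\nu(\mu+\ell)=1-\mu'+\frac{\omega\mu}\nu,$$
$$(\mu-\ell)'+\frac\omega\nu(\mu-\ell)=2\mu'+\mu(\mu+\ell)+\sigma+\nu^2 .$$
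The first identity yields $\mu+\ell>0$. The second then yields $\mu-\ell>0$.

**Step 2.** Write $\phi=\varrho e^{\mathrm i\vartheta}$, so that $\varrho'=\mu\varrho$ and $\vartheta'=\nu$. The radius of curvature of the plane curve $z\mapsto\psi_s(z)$ is $\mathcal R=\varrho/\nu$. By Step 1, the functions $\varrho$, $\mathcal R$ and $\varrho^2/\mathcal R$ are strictly increasing.

Let subscripts $\pm$ denote values at $z_i$ and $z_i-L$. Integration by parts, as in the Tait–Kneser theorem [22], gives
$$\mathrm iM_i(s)=\mathcal R_+e^{\mathrm i\vartheta_+}-\mathcal R_-e^{\mathrm i\vartheta_-}-\int e^{\mathrm i\vartheta}\,d\mathcal R .$$
The last integral has modulus strictly less than $\mathcal R_+-\mathcal R_-$. Put $u=1-\cos(\vartheta_+-\vartheta_-)$. Since $M_i(s+1)=\phi_+-\phi_-$,
$$0<|M_i(s+1)|=\sqrt{(\varrho_+-\varrho_-)^2+2u\varrho_+\varrho_-}\le\varrho_+-\varrho_-+\frac{u\varrho_+\varrho_-}{\varrho_+-\varrho_-}.$$
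Consequently
$$\begin{aligned}
\operatorname{Im}\big[M_i(s+1)\overline{M_i(s)}\big]
&>(\mathcal R_+-\mathcal R_-)\big(\varrho_+-\varrho_--|M_i(s+1)|\big)+u(\varrho_+\mathcal R_-+\varrho_-\mathcal R_+)\\
&\ge u\,\frac{\varrho_+^2\mathcal R_--\varrho_-^2\mathcal R_+}{\varrho_+-\varrho_-}\ \ge0 .\qquad∎
\end{aligned}$$

*Proof of Theorem 2.* Poles were excluded after (10). For real $s\ge0$, all terms in the numerator of (10) are positive. For $\operatorname{Im}s>0$, Lemma 5 shows that $M_0(s)M_1(s)\ne0$ and
$$\operatorname{Im}\left[\frac{M_0(s+1)}{M_0(s)}+\frac{M_1(s+1)}{M_1(s)}\right]>0 .$$
Complex conjugation covers $\operatorname{Im}s<0$. This proves 1. Claim 2 is deduced in Appendix A.3. ∎

### 5.4 Heterogeneous populations

**Theorem 3.** *Consider two classes with the same $R$, $P$ and thresholds, and with shares $w_1,w_2>0$. Assume that at $r_*$*
$$x_e-RP<\underline x<\overline x<x_e,\qquad \underline x+\overline x\ne2x_e-RP . \tag{13}$$
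*There is $\varepsilon_1>0$ such that, for $C_2/C_1\in(2,2+\varepsilon_1)$ and then for all sufficiently small $\beta_1,\beta_2>0$, the following hold.*

1. *$G$ has a zero with positive real part.*
2. *There is a smooth, compactly supported, piecewise monotone pulse $f$ such that the set-points $r_\varepsilon$ tracking $y_*+\varepsilon f$ satisfy*
$$\varepsilon^{-1}\|r_\varepsilon-r_*\|_{W^{1,\infty}(0,\infty)}\to\infty\quad\text{as }\varepsilon\downarrow0 .$$
*Thus (11) fails even with $\gamma=0$.*

Condition (13) says that a noise-free load cycles with a duty ratio other than $1/2$. It holds for the values $R=2$, $P=14$, $x_e=32$ and the set-points used in [1].

*Proof.* For the first class without noise, let $v_0=a(x_e-\overline x)$ and $v_1=p-a(x_e-\underline x)$ be the speeds at the ends of the OFF and ON periods. The speeds at their starts are $v_i'=v_i+a\Delta$, and their durations are $T_i=a^{-1}\log(v_i'/v_i)$. Put $T=T_0+T_1$ and $q_i=e^{-sT_i}$.

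As $\beta\to0$, we have $z_i=-\kappa v_i/a\to-\infty$. By (8), the transfer function of this class converges, locally uniformly in $\operatorname{Re}s>0$, to
$$G^0(s)=-\frac{(1/v_0-q_0/v_0')(1-q_1)+(1/v_1-q_1/v_1')(1-q_0)}{T(1-e^{-sT})}.$$
Changing the capacitance rescales time, so $G$ converges to $H(s)=w_1G^0(s)+w_2G^0(sC_2/C_1)$.

The residue of $G^0$ at $s_n=2\pi\mathrm in/T$ is
$$c_n=-T^{-2}\big[S(1-\cos n\vartheta)+\mathrm iE\sin n\vartheta\big],\qquad \vartheta=2\pi T_0/T,$$
where
$$S=\frac1{v_0}+\frac1{v_0'}+\frac1{v_1}+\frac1{v_1'},\qquad E=\frac{a\Delta}{v_1v_1'}-\frac{a\Delta}{v_0v_0'} .$$
By (13), $v_0\ne v_1$. Both $E$ and $\sin\vartheta$ have the sign of $v_0-v_1$, so
$$\operatorname{Im}(c_1\overline{c_2})=2T^{-4}SE\sin\vartheta\,(1-\cos\vartheta)>0 . \tag{14}$$

Write $C_2/C_1=2/(1-\eta)$. The second pole of the second class is then at $s_1(1-\eta)$. As $\eta\downarrow0$,
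$$-\eta s_1H\big(s_1(1-\eta\zeta)\big)\to\frac{w_1c_1}{\zeta}+\frac{w_2c_2}{2(\zeta-1)},$$
locally uniformly for $\zeta\ne0,1$. The limit vanishes at $\zeta_*=w_1c_1/(w_1c_1+w_2c_2/2)$, and $\operatorname{Im}\zeta_*>0$ by (14). By Hurwitz's theorem, $H$ has a zero with real part
$$\frac{2\pi\eta}{T}\big(\operatorname{Im}\zeta_*+o(1)\big)>0 .$$
For fixed small $\eta$, a second application of Hurwitz's theorem gives a zero $s_0$ of $G$ with $\operatorname{Re}s_0>0$, once $\beta_1,\beta_2$ are small.

For 2, take a unimodal bump $f\ge0$ in $(0,\infty)$, narrow enough that $\hat f(s_0)\ne0$. Theorem 1 provides $r_\varepsilon$. Suppose $(r_\varepsilon-r_*)/\varepsilon$ were bounded in $W^{1,\infty}$ along a sequence. The Arzelà–Ascoli theorem and Proposition 2 would give $\hat f(s_0)=G(s_0)\hat\rho(s_0)=0$, a contradiction. ∎

### 5.5 Global stability with two thresholds

For two laws of $(X,m)$ with the same ON mass, let $\mathcal W_q$ be the infimum of $\|X-X'\|_{L^q}$ over couplings with $m=m'$.

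**Theorem 4.** *Consider a homogeneous population satisfying (A). Let $J^\pm:[0,\infty)\to(0,\infty)$ be continuous, with*
$$y_d(t):=y(0)+\int_0^t(J^+-J^-)\,ds\in(0,1)\quad\text{for all }t .$$
*There is a unique admissible pair $(\underline r,\overline r)$ whose switching rates are $J^\pm$. It gives $y=y_d$. For two such populations with the same $\theta$, $y(0)$ and $J^\pm$, and possibly different $r_0$,*
$$\mathcal W_q(t)\le e^{-t/(RC)}\,\mathcal W_q(0),\qquad 1\le q\le\infty . \tag{15}$$

*Proof.* Work on $[0,T]$, with $t_n=nh$ and $h$ small. At $t_n$, choose the sampled thresholds $\overline x_n,\underline x_n$ so that the switched masses are $\int_{t_{n-1}}^{t_n}J^\pm\,ds$. The hottest OFF loads and the coldest ON loads are switched, as in the priority stacks of [10].

Appendix A.4 shows that these thresholds converge uniformly, along subsequences, to admissible ones. Lemma 2 gives existence, and Lemma 3 gives uniqueness.

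Couple two sampled populations so that their modes agree, and drive them by the same noise. Over one step, $X-X'$ is multiplied by $e^{-ah}$. Just before switching, replace the coupling within each mode by the monotone coupling. This does not increase the $L^q$ cost. The laws have no atoms and the switched masses agree, so coupled loads now switch together.

Thus (15) holds for the sampled systems. It passes to the limit by lower semicontinuity of $\mathcal W_q$. ∎

**Remark 2.** The rate in (15) is optimal, because the difference of the mean temperatures decays exactly like $e^{-at}$. Every $C^1$ reference with values in $(0,1)$ and $y_d(0)=y(0)$ is covered. A population with finitely many classes, such as that of Theorem 3, is covered by sending one pair of thresholds to each class.

## 6 Conclusion

A single set-point can make a heterogeneous population follow any compatible continuous, piecewise monotone power reference in $(0,1)$ exactly. This inverse is locally stable for identical loads, but need not be for two weakly noisy classes. A stability analysis that replaces heterogeneity by diffusion can therefore give the wrong answer. Moving the thresholds of each class separately restores global stability.

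All results concern the infinite-population model. For a fixed deadband, boundedness is global, but decay is proved only near an equilibrium. Whether a homogeneous population held at constant power by one set-point converges from every initial state remains open.

## A Appendix

### A.1 Proof of Lemma 3

Suppose the signals differ. Move the time origin to the last time up to which they agree. The two populations have the same state at that time, and both modes have positive mass, by (A) or Lemma 1.

Let $g>0$ be the least deadband width at the new origin. Choose $\varepsilon>0$ so that all four thresholds move by less than $g/8$ on $[0,\varepsilon]$. We show that they still agree on this interval.

**Step 1: changing one switch at a time.** Fix $t\le\varepsilon$. Give a path the score $\sum\chi^\pm(\tau)$, summed over its switching times $\tau\le t$, with $\chi^+$ for switches to ON and $\chi^-$ for switches to OFF.

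Let $S_i$ be the expected score when the first $i$ switches use the unprimed thresholds and all later ones use the primed thresholds. The crossing bound in the proof of Lemma 2 applies to all these rules. Hence $S_i$ tends to the unprimed expected score, and (6) becomes
$$\sum_{i\ge1}(S_i-S_{i-1})=0 . \tag{16}$$

The rules for $S_i$ and $S_{i-1}$ agree through switch $i-1$. Continue the path from there without switching, and call it $\tilde X$. Let $\sigma$ and $\sigma'$ be its hitting times of the relevant unprimed and primed thresholds, set to $\infty$ if they exceed $\varepsilon$. Put
$$\sigma_-=\sigma\wedge\sigma',\qquad \sigma_+=\sigma\vee\sigma',\qquad D_i(s)=\mathbb P(\sigma_-\le s<\sigma_+).$$

Condition on $\theta$ and the initial mode. We describe the case where switch $i$ is to ON, since the other is symmetric. Let $V(s,x)$ be the expected future score under the primed rule of a load that is ON at $(s,x)$. Set $V=0$ for $s\ge t$. By the strong Markov property,
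$$S_i-S_{i-1}=\mathbb E\big[\chi^+(\sigma)\mathbf 1_{\sigma\le t}-\chi^+(\sigma')\mathbf 1_{\sigma'\le t}\big]+\mathbb E\big[V(\sigma,\tilde X_\sigma)-V(\sigma',\tilde X_{\sigma'})\big]. \tag{17}$$

**Step 2: the first term.** If $\sigma<\sigma'$, the unprimed threshold is strictly lower at time $\sigma$, so $\chi^+(\sigma)=1$. If $\sigma'<\sigma$, then $\chi^+(\sigma')=-1$. The first term of (17) is therefore at least $D_i(t)$.

**Step 3: the second term.** By the crossing bound, $|V|\le K$. In the region $x>\underline x(0)+g/8$, including across $s=t$, the function $V$ solves
$$V_s+\beta V_{xx}+\alpha_1V_x=0 .$$
Interior parabolic estimates give $|V_x|\le K$ on $I=\{|x-\overline x(0)|\le g/2\}$, uniformly in $s$, $t$ and $\theta$.

On $\{\sigma_-\le t\}$, let $\tau$ be the least of $\sigma_+$, $t$, and the first exit time from $I$ after $\sigma_-$. The path $\tilde X$ has drift $\alpha_1+p$. Conditionally on the past at $\sigma_-$, Itô's formula gives
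$$\big|\mathbb E[V(\tau,\tilde X_\tau)-V(\sigma_-,\tilde X_{\sigma_-})]\big|+\mathbb E(\tilde X_\tau-\tilde X_{\sigma_-})^2\le K\,\mathbb E(\tau-\sigma_-).$$

Leaving $I$ requires a displacement of at least $3g/8$. So the probability of stopping by exit is at most $K\mathbb E(\tau-\sigma_-)$. In the other cases, $V(\tau,\tilde X_\tau)=V(\sigma_+,\tilde X_{\sigma_+})$.

The order of $\sigma$ and $\sigma'$ is known at time $\sigma_-$. Hence the second term of (17) has modulus at most
$$K\,\mathbb E(\sigma_+\wedge t-\sigma_-\wedge t)=K\int_0^tD_i(s)\,ds .$$

**Step 4: conclusion.** Average over $\theta$ and the initial mode. The sum $D=\sum_iD_i$ is bounded, because $D_i$ is at most the probability that switch $i-1$ occurs by time $\varepsilon$. By (16), $D(t)\le K\int_0^tD$. Gronwall's inequality gives $D=0$ on $[0,\varepsilon]$.

If $\overline r\ne\overline r'$ on an open subinterval, then with positive probability an initially OFF load first reaches $\overline x$ during that subinterval. For such a load $\sigma\ne\sigma'$, contradicting $D_1=0$. The lower thresholds are treated in the same way. ∎

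### A.2 Proof of Lemma 4

We treat the intervals of monotonicity successively and then take a diagonal subsequence. Let $y_d$ be nondecreasing on $[T_0,T_1]$, so that $Q_n^+\ge Q_n^-$. The other case follows by exchanging the modes and reflecting the temperature. By (5), the $r_n$ are bounded.

**Step 1: little switching occurs far above a recent set-point.** There are $c,K$, independent of $\eta>0$ and $h$, such that
$$\sum_{i<n\le j,\ r_n\ge r_i+\eta}Q_n^-\le Ke^{-c\eta^2/\varepsilon},\qquad\varepsilon:=t_j-t_i\le c\eta, \tag{18}$$
for sampling times $t_i<t_j$ in $[T_0,T_1]$.

To see this, take $\lambda\ge1$ and put
$$F_n=1+\mathbb E\big[e^{\lambda(Z_{t_n}-r_i)};\,m_{t_n}=0\big].$$
Then $F_i\le2$. Over a free step of length $h'$, the variable $Z-r_i$ is multiplied by $e^{-ah'}$ and receives a Gaussian increment with mean and variance $O(h')$. Since $u^{e^{-ah'}}\le u+ah'$ for $u\ge0$, the step multiplies $F$ by at most $e^{K_1\lambda^2h'}$.

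Let $\Delta_0=\min_\Theta\Delta$. The switch at $t_n$ changes $F$ by at most
$$e^{\lambda(r_n-r_i)}\big(-Q_n^++e^{-\lambda\Delta_0}Q_n^-\big)\le-(1-e^{-\Delta_0})\,e^{\lambda(r_n-r_i)}Q_n^- .$$
Summing gives $\sum_{i<n\le j}e^{\lambda(r_n-r_i)}Q_n^-\le Ke^{K_1\lambda^2\varepsilon}$. The choice $\lambda=\eta/(2K_1\varepsilon)$ proves (18).

**Step 2: mass next to the limiting graph.** Pass to a subsequence along which the sets $\{(t_n,r_n):T_0\le t_n\le T_1\}$ converge in Hausdorff distance to a compact set $\mathcal G$. It suffices to show that $\mathcal G$ has only one point over each time. It is then the graph of a continuous function, and the convergence is uniform.

Below, each point of $\mathcal G$ is approximated by sampled points, and $h\to0$ is taken before any other limit.

Fix $t\in(T_0,T_1]$. Let $e_-\le e_+$ be the lower and upper limits of $\rho$ over $(s,\rho)\in\mathcal G$ as $s\uparrow t$, $s<t$. For each open interval $I\subset(e_+,\infty)$ there is $c_I>0$ such that
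$$\mathbb P(m_s=1,\ Z_s\in I)\ge c_I \tag{19}$$
for all $s<t$ close to $t$ and all small $h$.

Indeed, fix a tube over a short interval ending at $t$. Let it start above all upper thresholds, which forces the load ON. Let it then descend until $X-\underline b\in I$ and stay there, keeping $X-\underline b$ above the set-points. Lemma 1 gives (19). The same bound holds for OFF loads and $I\subset(-\infty,e_-)$.

**Step 3: $e_-=e_+$.** Suppose $e_+-e_-=4\eta>0$, and fix $\eta'<\eta/3$. Choose $(s,\rho),(s',\rho')\in\mathcal G$, with $s<s'<t$ arbitrarily close to $t$, such that
$$\rho<e_-+\eta,\qquad\rho'>e_+-\eta' .$$
Put $\varepsilon=s'-s$ and $I=(e_+,e_++\eta')$.

Consider an ON load with $Z_s\in I$. If it is not switched, it stays above $e_+-3\eta'$ and is below $e_+-\eta'$ at time $s'$ with probability at least $e^{-K\eta'^2/\varepsilon}$, for small $\varepsilon$. This follows from the Cameron–Martin formula for the straight path to $e_+-2\eta'$, and $K$ does not depend on $\eta'$.

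Such a load must be switched by time $s'$, at a set-point above $e_+-3\eta'>\rho+2\eta$. Hence (18) and (19) give
$$c_I\,e^{-K\eta'^2/\varepsilon}\le Ke^{-c\eta^2/\varepsilon}.$$
Choose $\eta'$ with $K\eta'^2<c\eta^2$ and let $s\uparrow t$. This is a contradiction. We write $e=e_-=e_+$.

**Step 4: no jumps.** Let $(t,\rho)\in\mathcal G$.

Suppose $\rho>e$. Apply (19) to an interval with closure in $(e,\rho)$. As $s\uparrow t$, these loads move by an amount tending to zero in probability. So a mass $c_I-o(1)$ is switched OFF at set-points a fixed distance above $e$. This contradicts (18).

Suppose $\rho<e$. The OFF version of (19) shows that a mass $c_I-o(1)$ is OFF at time $s$ and ON at the sampled point approximating $(t,\rho)$. For any $\eta>0$, a load making the opposite change does at least one of the following.

- It is ON with $Z_s\in[e-\eta,e+3\eta]$. By (3), this has probability at most $K\sqrt\eta$.
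- Its temperature moves by more than $\eta$. This has probability $o(1)$.
- It is switched OFF at a set-point above $e+2\eta$. By (18), this has probability $o(1)$.

Thus $y_d(t)-y_d(s)\ge c_I-K\sqrt\eta-o(1)$. For small $\eta$ this contradicts the continuity of $y_d$. Hence $\rho=e$.

For $t=T_0$, repeat Step 4 with $s=T_0$ and with $e$ the limit of the set-points at $T_0$. If $T_0=0$, assumption (A) supplies intervals of positive mass, and $\mathbb P(r_0<Z_0\le r_0+3\eta)\to0$ as $\eta\to0$. If $T_0>0$, uniform convergence on $[0,T_0]$ is already known, so the tube argument and (3) apply at $s=T_0$. ∎

### A.3 Proof of Theorem 2, claim 2

Rescale so that $a=\beta=1$, and put $\rho=r-r_*$. Then $G=g$.

**Step 1: integral equations.** Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. The process with generator $\partial_z^2-z\partial_z$, started at $x'$, exceeds $x$ at time $\tau$ with probability
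$$\Pi(\tau,x',x)=\bar\Phi(\xi),\qquad \xi=\frac{x-x'e^{-\tau}}{\varsigma},\qquad\varsigma^2=1-e^{-2\tau}.$$
Define
$$H(\tau,x',x)=\Pi+\partial_\tau\Pi-\bar\Phi(x)=\bar\Phi(\xi)-\bar\Phi(x)+\varphi(\xi)\Big(\frac{\xi e^{-2\tau}}{\varsigma^2}-\frac{x'e^{-\tau}}{\varsigma}\Big).$$

The first-passage time to a $C^1$ boundary $b$ has a continuous density $f$. For Brownian motion see [23], and a time change gives the present case. For a start at $(t',x')$ and $x>b(t)$, the strong Markov property gives
$$\Pi(t-t',x',x)=\int_{t'}^tf(u)\,\Pi(t-u,b(u),x)\,du .$$
Apply $1+\partial_t$ and let $x\downarrow b(t)$. The jump relation for the heat kernel contributes $f(t)/2$.

Take $b=z_0+\rho$ and sum over all OFF periods. Writing a subscript $\tau$ for a delay by $\tau$, we obtain
$$\tfrac12J^+=(1-y)\bar\Phi(b)+\int_0^\infty\big[J^-_\tau H(\tau,b_\tau-L,b)-J^+_\tau H(\tau,b_\tau,b)\big]\,d\tau . \tag{20}$$
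The ON equation has $b=z_1-\rho$, with $J^+\leftrightarrow J^-$ and $1-y$ replaced by $y$. For given $\rho\in C^1$, these equations and (2) form a linear Volterra system with kernels $O(\tau^{-1/2})$ at $0$. Its locally integrable solution is unique.

**Step 2: function spaces.** For $0<\gamma<\frac12$, let $\mathcal B^k$ consist of the functions vanishing for $t\le0$ with
$$\|f\|_k=\int_{\mathbb R}(1+|\omega|)^k\,|\mathcal F(e^{\gamma t}f)(\omega)|\,d\omega<\infty,$$
where $\mathcal F$ is the Fourier transform. With the constants adjoined and an equivalent norm, $\mathcal B^{1/2}$ is a Banach algebra.

We have $\|f_\tau\|_k=e^{\gamma\tau}\|f\|_k$. For $\tau\le1$, the inequality $|1-e^{(\gamma-\mathrm i\omega)\tau}|\le K\min(1,(1+|\omega|)\tau)$ gives
$$\sup_{\tau\le1}\frac{\|\rho-\rho_\tau\|_{1/2}}{\sqrt\tau}+\int_0^1\frac{\|\rho-\rho_\tau\|_{1/2}}{\tau^{3/2}}\,d\tau\le K\|\rho\|_1 . \tag{21}$$

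For $\|\rho\|_1\le1$, we estimate the kernels in the algebra norm.

- For $x'=b_\tau$ and $\tau\le1$, the element $\xi$ is bounded by (21), and $\|H\|\le K(\tau^{-1/2}+\tau^{-3/2}\|\rho-\rho_\tau\|_{1/2})$.
- For $x'=b_\tau-L$ and $\tau\le1$, the element $\xi$ is $Le^{-\tau}/\varsigma$ plus a bounded element. So $\|\varphi(\xi)\|\le Ke^{-c/\tau}$ and $\|H\|\le K$.
- For $\tau\ge1$, both kernels are $O(e^{-(1-\gamma)\tau})$.

These bounds also hold for complex $\rho$. Write $J^+=J_*+j$, $y=y_*+\tilde y$ and $J^-=J^+-\dot{\tilde y}$. The residuals of the two equations then define an analytic map of
$$(\rho,j,\tilde y)\in\mathcal B^1\times\mathcal B^{1/2}\times\mathcal B^{3/2}$$
into $(\mathcal B^{1/2})^2$, near the origin.

**Step 3: inversion.** The Wronskian identity
$$\varphi(z)\big[\psi_{s+1}(z)\psi_s(-z)+\psi_s(z)\psi_{s+1}(-z)\big]=\Gamma(s) \tag{22}$$
and the Green function of (7) give, for $x'\le x$,
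$$\hat\Pi(s,x',x)=\psi_s(x')\,\varphi(x)\,\psi_{s+1}(-x)/\Gamma(s+1).$$
At the origin, the derivative of the residuals with respect to $(j,\tilde y)$ therefore has the symbol
$$\begin{pmatrix}k_0M_0&k_0sB_0\\k_1M_1&-k_1sA_1\end{pmatrix},\qquad k_i=\frac{(1+s)\,\varphi(z_i)\,\psi_{s+1}(-z_i)}{\Gamma(s+1)} . \tag{23}$$
Its determinant is $-k_0k_1s(A_0A_1-B_0B_1)$, which has no zero in $\operatorname{Re}s\ge0$.

We have $\psi_s(z)=\Gamma(s)e^{z^2/4}D_{-s}(-z)$, where $D$ is the parabolic cylinder function. For bounded $z$ and $|s|\to\infty$ in $\operatorname{Re}s\ge0$ [24, §8.4],
$$D_{-s}(-z)=2^{-1/2}\exp\big(-\tfrac s2\log s+\tfrac s2+z\sqrt s\big)\big(1+O(|s|^{-1/2})\big).$$
Hence $\psi_{s+1}/\psi_s\sim\sqrt s$ and $B_i/A_i\to0$. By the recurrence in (7), these limits persist in $\operatorname{Re}s\ge-\frac12$. Then (22) and (10) give
$$k_iA_i\to\tfrac12,\qquad G(s)\sim-2J_*/\sqrt s .$$

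By claim 1, we can now choose $\gamma$ so that neither $G$ nor the determinant of (23) vanishes in $\operatorname{Re}s\ge-\gamma$. A bounded holomorphic multiplier on this half-plane preserves each $\mathcal B^k$. Therefore (23) is an isomorphism from $\mathcal B^{1/2}\times\mathcal B^{3/2}$ onto $(\mathcal B^{1/2})^2$, and $G$ is an isomorphism from $\mathcal B^1$ onto $\mathcal B^{3/2}$.

By the implicit function theorem and the uniqueness in Step 1, the input-output map $\rho\mapsto\tilde y$ is analytic near $0$, from $\mathcal B^1$ to $\mathcal B^{3/2}$. By Proposition 2, its derivative is $G$. The inverse function theorem provides a tracking set-point with
$$\|\rho\|_1\le K\|y_d-y_*\|_{3/2}\le K\|e^{\gamma t}(y_d-y_*)\|_{H^3}.$$
This implies (11). Uniqueness is Remark 1. ∎

### A.4 Compactness of the thresholds in Theorem 4

By tightness, $\overline x_n\ge-K$ and $\underline x_n\le K$. Each statement below has a symmetric version with the two thresholds exchanged.

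**Step 1: a one-sided estimate.** Suppose that $\overline x_i\le\Lambda$, and that $\underline x_n\le\Lambda$ for $i\le n\le j$. We claim that
$$\overline x_j\le\Lambda+K(t_j-t_i)^{1/3}. \tag{24}$$

Put $\varepsilon=t_j-t_i$ and $\eta=K_1\varepsilon^{1/3}$. Every load that is OFF at $t_i$, or turns OFF later, starts below $\Lambda$. So each switch to ON above $\Lambda+\eta$ requires an upcrossing of $[\Lambda,\Lambda+\eta]$, where the drift is bounded above. For large $K_1$, the expected number of such upcrossings is at most
$$Ke^{-c\eta^2/\varepsilon}<\tfrac12\varepsilon\min_{[0,T]}J^+ .$$
Hence $\overline x_n\le\Lambda+\eta$ at some sampling time in the second half of $(t_i,t_j]$. Restart from that time with $\Lambda+\eta$ in place of $\Lambda$. The remaining time is at least halved at each restart, and summing the geometric series gives (24). In particular, both thresholds are bounded.

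**Step 2: the initial time.** By (A), a positive ON mass lies within $\eta/2$ of $\underline x_0$. Only a mass $O(\varepsilon)$ is switched by time $\varepsilon$. So for small $\varepsilon$ we have $\underline x_n\le\underline x_0+\eta$ when $t_n\le\varepsilon$, and similarly $\overline x_n\ge\overline x_0-\eta$. Together with (24), this gives equicontinuity at $0$, and a positive width near $0$. From now on, fix $t_*>0$ and work on $[t_*,T]$.

**Step 3: the width stays positive.** Let $h<\varepsilon<t_*/2$, and suppose $\overline x_n-\underline x_n\le\sqrt\varepsilon$. Consider a load within $\sqrt\varepsilon$ of $\overline x_n$ at time $t_n-\varepsilon$. Whatever its mode, it is switched by $t_n$ with conditional probability at least $c$.

By (3), these loads have mass at least $c\varepsilon^{3/4}$. The total switched mass is at most $K\varepsilon$. This is impossible for a fixed small $\varepsilon$, so the width is bounded below, uniformly for small $h$.

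**Step 4: equicontinuity.** Fix $\eta>0$. At time $t_i$, the loads in $(\overline x_i+\eta/3,\overline x_i+2\eta/3)$ are ON, and by (3) their mass is bounded below. Since $J^-$ is bounded, $\underline x$ cannot exceed $\overline x_i+\eta$ within a short time that does not depend on $i$ or $h$. By (24), the increases of $\overline x$ therefore have a uniform modulus of continuity.

In particular, $\overline x\ge\overline x_i-\eta/4$ on an interval of fixed length before $t_i$. On that interval, take a tube that starts below all lower thresholds and rises to $\overline x_i-\eta/2$. By Lemma 1, the OFF mass near that level at time $t_i$ is bounded below. Since $J^+$ is bounded, $\overline x$ cannot fall by $\eta$ within a short uniform time.

Both thresholds are thus equicontinuous as $h\to0$. The Arzelà–Ascoli theorem, with Steps 2 and 3, gives admissible subsequential limits. ∎
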